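\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\Ef}{\mathbb{E}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{On estimating a $K$-state rate matrix from a single trait:\\ optimal convergence on Yule trees, uniformly in $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparative and phylogeographic studies fit large matrices of transition rates to one discrete trait observed at the tips of one tree.
We determine how many tips this requires.
We assume that the tree is known and that the total rate of leaving each of the $K$ states is below a known bound.
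The process need not be reversible, irreducible or stationary.
Error is measured in the $\ell_1$ norm, with each row weighted by the frequency of its state at the tips.
On a Yule tree with $n$ tips, the minimax error over matrices with at most $s$ nonzero rates has order $\min\{1,\sqrt{s/n}\}$, uniformly in $K\ge4$ and $5\le s\le K(K-1)$.
Revealing the entire history of the trait does not improve this order.
A polynomial-time estimator attains it, and maximum likelihood attains it up to a factor $\sqrt{\log(Kn)}$.
The upper bounds follow from a likelihood inequality that does not involve $K$.
It holds on every tree that has many sufficiently short triples of tips and whose neighbourhoods grow at most exponentially.
We show by examples that neither the shortness condition nor the growth condition can be dropped.
\end{abstract}

\section{Introduction}

A discrete trait evolving along a phylogeny is usually modelled by a continuous-time Markov chain, and the object of inference is its \emph{rate matrix} \citep{pagel1994}.
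In phylogeography the states are locations and the nonzero rates are migration routes \citep{lemey2009,lemey2014}.
Fifty locations already give $2450$ rates.
The data consist of one state per tip, these states are dependent, and none of the transitions is observed.
Such analyses can be very sensitive to the prior \citep{gao2023}, which raises the question of how much a single trait can reveal about so many parameters.

Here we answer this question for matrices with bounded exit rates.
On a Yule tree with $n$ tips, a matrix with $s$ routes can be estimated with error $O(\sqrt{s/n})$, when each row is weighted by the frequency of its state at the tips.
The constant depends only on the birth rate and the bound on the exit rates.
In particular, it does not depend on the number of states, the root state or any mixing time.
This matters for epidemics, which start in one place and may be sampled far from equilibrium.
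In the worst case, the order $\sqrt{s/n}$ cannot be improved even by an observer who sees every transition on every branch.

The closest earlier work is that of \citet{ho2019}.
They prove that the maximum likelihood estimator (MLE) of the single rate of the $2$-state symmetric model is consistent on trees with bounded edges, Yule trees and coalescent point process trees, with an error bound decaying more slowly than $n^{-1/20}$.
Their proof uses the fact that, under symmetry, agreements between tips joined by disjoint paths are independent.
The same fact underlies the site statistics of \citet{mossel2013}, but it fails for a general matrix.
\citet{ane2017} obtain convergence rates for a continuous trait, and \citet{gascuel2020} describe a trade-off between estimating the root state and estimating the rates.
\citet{popovic2016} recover parameters of multi-type Yule trees from limiting frequencies of cherries and pendant edges.
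\citet{weibel2024} proves asymptotic normality of the MLE for a fixed hidden Markov model on the complete binary tree, under a mixing condition.
General Markov models can be identified and learned from triples of tips when many independent characters are available \citep{chang1996,mossel2006}.
We know of no earlier guarantee for a single trait that is uniform in the number of states.

Section \ref{sec:model} introduces the model and a statistic of three tips that takes the place of the contrasts used in the symmetric case.
Section \ref{sec:convergence} proves error bounds on a fixed tree under two assumptions on its shape.
Section \ref{sec:app} treats the three families of trees considered by \citet{ho2019} and proves the matching lower bound for Yule trees.

\section{Properties of the $K$-state model}
\label{sec:model}

Let $\tree$ be a rooted tree with $n$ tips and positive edge lengths.
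It need not be binary or ultrametric.
For $K\ge2$, let $\mc Q_K(\lambda)$ be the set of $K\times K$ rate matrices whose exit rates $-Q_{aa}$ are at most $\lambda$.
A \emph{route} of $Q$ is a pair $a\ne b$ with $Q_{ab}>0$, and $s(Q)$ is the number of routes.
The root state has an arbitrary law $\nu$.
The trait then evolves with generator $Q$ along each edge, independently on daughter lineages given the state of their parent.

We write $X_v$ for the state at a point $v$ of the tree, $\mb Y$ for the vector of tip states, and $P_{Q,\nu}$ for the law of $\mb Y$.
The root is treated as unknown, so the log-likelihood is
\[
\ell(Q)=\max_\nu\log P_{Q,\nu}(\mb Y).
\]
The maximum is attained at a point mass.

Functions of the state are column vectors, measures are row vectors, and inequalities between vectors or matrices are entrywise.
For a matrix $B$, we write $|B|$ for the matrix of absolute values and $\|B\|$ for the largest entry of $|B|\mb 1$.
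The norms $|B|_1$ and $|B|_2$ and the inner product $\langle\cdot,\cdot\rangle$ are taken over \emph{off-diagonal} entries only.
For $Q\in\mc Q_K(\lambda)$, the matrix $M=I+Q/\lambda$ is stochastic, and
\[
\|e^{-tQ}\|\le e^{2\lambda t},\qquad \|e^{-tQ}-I\|\le e^{2\lambda t}-1\qquad(t\ge0).
\]

A \emph{triple} consists of tips $v_1,v_2,v_3$ such that the most recent common ancestor $u$ of $v_1,v_2$ lies strictly below the most recent common ancestor $r$ of all three.
Its \emph{span} is the union of the paths from $r$ to these tips, and $v_3$ is its \emph{reference tip}.
For $i=1,2$, let $t_i$ be the distance from $u$ to $v_i$, with labels chosen so that $t_1\le t_2$.
Let $y_1,y_2,y_3$ be the three tip states.
For a candidate matrix $Q'$, define
\begin{equation}
S(Q')_{ab}=\frac1{t_2}\,\mb 1\{y_3=a\}\,[e^{-t_1Q'}]_{y_1a}\,[e^{-t_2Q'}]_{y_2b},\qquad a\ne b.
\label{eqn:S}
\end{equation}
The inverse matrices undo the evolution below $u$ on average, as in linear estimators of ancestral states \citep{mossel2003}.
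The reference tip distinguishes $a\to b$ from $b\to a$.

\begin{lemma}
If the trait evolves according to $Q$, then $\Ef[S(Q)\mid X_r]=0$.
\label{lem:unbiased}
\end{lemma}

Indeed, given $X_r$, $y_3$ and $X_u=c$, the last two factors in \eqref{eqn:S} are independent, with means $\mb 1\{c=a\}$ and $\mb 1\{c=b\}$.
The product of these means vanishes because $a\ne b$.

The next lemma shows that, on a short triple, $S(Q')-S(Q)$ is approximately one row of $Q-Q'$.
Its error bound holds for every outcome and is linear in the row errors.

\begin{lemma}[Linearization]
Let $Q,Q'\in\mc Q_K(\lambda)$.
Suppose that the three tips are within distance $g$ of $r$, where $e^{2\lambda g}\le2$.
Put
\[
V=e^{\lambda g(3I+M)},\qquad \Delta(a)=\sum_{b\ne a}|Q_{ab}-Q'_{ab}|,
\]
and let $\mc E$ be the event that $y_1,y_2,y_3$ are not all equal.
Let $(Q-Q')^{[a]}$ be the matrix obtained from $Q-Q'$ by setting every row except row $a$ to zero.
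Then
\[
\big|S(Q')-S(Q)-(Q-Q')^{[y_3]}\big|_1\le 9\,[(V-I)\Delta](y_3)+4\cdot\mb 1_{\mc E}\sum_{i=1}^3[V\Delta](y_i).
\]
\label{lem:linear}
\end{lemma}

To measure the size of a model, let $L$ be an upper bound on the total edge length, and put $\eta=\min\{\lambda,1/L\}$.
A rate matrix $Q^\circ$ is a \emph{bracket} of $Q'$ if $Q^\circ_{ab}\ge Q'_{ab}$ for all $a\ne b$ and $\sum_{b\ne a}(Q^\circ_{ab}-Q'_{ab})\le\eta$ for all $a$.
For $\mc M\subset\mc Q_K(\lambda)$, let $\mc H(\mc M)$ be the logarithm of the smallest size of a set containing a bracket of every member of $\mc M$.

\begin{lemma}
If $Q^\circ$ is a bracket of $Q'\in\mc Q_K(\lambda)$, then $\ell(Q')\le\ell(Q^\circ)+1$.
Moreover, the following bounds hold with an absolute constant $C$.
\begin{enumerate}[(a)]
\item The \emph{sparse model} $\mc M_s=\{Q\in\mc Q_K(\lambda):s(Q)\le s\}$ has $\mc H\le Cs\log(K(2+\lambda L))$.
\item Fix $R\ge1$, numbers $Q^0_{ab}\ge0$ and predictors $x_{ab}\in[-1,1]^p$.
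The \emph{log-linear model} consists of the matrices in $\mc Q_K(\lambda)$ with $Q_{ab}=Q^0_{ab}e^{\theta\cdot x_{ab}}$ for $a\neq b$ and some $\theta\in[-R,R]^p$.
It has $\mc H\le Cp\log(pR(2+\lambda L))$.
\end{enumerate}
\label{lem:bracket}
\end{lemma}

Lemmas \ref{lem:linear} and \ref{lem:bracket} are proved in Appendix \ref{sec:proofs}.

\section{Convergence of estimators of the rate matrix}
\label{sec:convergence}

In this section the tree is fixed, and $c,C$ denote positive absolute constants whose values may change from line to line.

\begin{assumption}
There are $m\ge1$ triples with pairwise disjoint spans.
In each of them, $t_2\ge f>0$ and all three tips are within distance $g$ of $r$.
\label{as:triples}
\end{assumption}

\begin{assumption}
There are $A\ge1$ and $\beta\ge0$ such that, for every $x\ge0$, at most $Ame^{\beta x}$ ordered pairs of reference tips, equal or distinct, are within distance $x$ of each other.
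\label{as:growth}
\end{assumption}

Assumption \ref{as:triples} is the analogue for triples of the disjoint-pairs condition of \citet{ho2019}.
Assumption \ref{as:growth} limits how quickly the lineages merge.
We require the triples to be short, in the sense that
\begin{equation}
\lambda g\,e^{C_0\beta g}\le 1/C_0,
\label{eqn:short}
\end{equation}
where $C_0$ is a sufficiently large absolute constant.
The role of the sample size is played by
\[
\mc J=mf^2/A.
\]

Let $w$ be the empirical distribution of the states of the $m$ reference tips.
Our loss is
\[
D(Q,Q')=\sum_aw_a\sum_{b\ne a}|Q_{ab}-Q'_{ab}|=w\Delta.
\]
This is the total error in the flows $w_aQ_{ab}$.
Some weighting is unavoidable, because the data say nothing about the rates out of a state that is never visited.
For random trees, Section \ref{sec:app} replaces $w$ by the frequencies among all tips.

\begin{thm}
Suppose that Assumptions \ref{as:triples} and \ref{as:growth} and condition \eqref{eqn:short} hold.
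For all $K$, all $Q,Q'\in\mc Q_K(\lambda)$ and all root laws $\nu,\nu'$,
\[
\Ef_{Q,\nu}\left[\sqrt{\frac{P_{Q',\nu'}(\mb Y)}{P_{Q,\nu}(\mb Y)}}\;\exp\big(c\,\mc J\,D(Q,Q')^2\big)\right]\le2.
\]
\label{thm:affinity}
\end{thm}

\begin{thm}[Maximum likelihood]
Under the conditions of Theorem \ref{thm:affinity}, let the true matrix be $Q\in\mc Q_K(\lambda)$, and let $0<\delta<1$.
\begin{enumerate}[(a)]
\item For any $\mc M\subset\mc Q_K(\lambda)$, with probability at least $1-\delta$,
\begin{equation}
\ell(Q')-\ell(Q)\le-c\,\mc J\,D(Q,Q')^2+C\big(\mc H(\mc M)+\log(K/\delta)\big)\qquad\forall Q'\in\mc M.
\label{eqn:surface}
\end{equation}
On this event, if $Q\in\mc M$, every MLE $\hat Q$ over $\mc M$ satisfies
\[
D(Q,\hat Q)\le C\sqrt{\frac{\mc H(\mc M)+\log(K/\delta)}{\mc J}}.
\]
\item Put $\Lambda=\log(K(2+\lambda L))$.
Let $\hat Q$ maximize $\ell(Q')-C_1s(Q')\Lambda$ over $\mc Q_K(\lambda)$, where $C_1$ is a suitable absolute constant.
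With probability at least $1-\delta$,
\[
D(Q,\hat Q)\le C\sqrt{\frac{s(Q)\Lambda+\log(K/\delta)}{\mc J}}.
\]
\end{enumerate}
\label{thm:MLE}
\end{thm}

The logarithms can be removed by an estimator based on iterative hard thresholding \citep{blumensath2009}.
Let $\ol S(Q')$ be the average of \eqref{eqn:S} over the $m$ triples, and fix $1\le s\le K(K-1)$.
Start from $Q'=0$ and repeat the following steps $\lceil\log_2m\rceil$ times.
\begin{enumerate}
\item For $a\ne b$, compute $F_{ab}=\max\{0,\,w_aQ'_{ab}+\ol S(Q')_{ab}\}$.
\item Keep the $s$ largest entries of $F$ and set the others to zero.
\item If the sum of row $a$ exceeds $\lambda w_a$, scale that row down to have sum $\lambda w_a$.
\item Replace $Q'$ by the rate matrix with off-diagonal entries $F_{ab}/w_a$, where $0/0=0$.
\end{enumerate}
Call the result $\tilde Q$.
Its computation takes $O(m\log m)$ matrix exponentials and polynomially many other operations.

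\begin{thm}
Under the conditions of Theorem \ref{thm:affinity}, for every $K$, every $Q\in\mc M_s$ and every root law,
\[
\Ef\,D(Q,\tilde Q)\le C\sqrt{s/\mc J}.
\]
\label{thm:explicit}
\end{thm}

The proofs share one main step.
Averaging Lemma \ref{lem:linear} over the triples gives, simultaneously for all $Q'\in\mc Q_K(\lambda)$,
\begin{equation}
\big|\ol S(Q')-\ol S(Q)-\mathrm{diag}(w)(Q-Q')\big|_1\le\Gamma(\Delta),
\label{eqn:linear}
\end{equation}
where
\[
\Gamma(h)=9\,w(V-I)h+\frac4m\sum_{\text{triples}}\mb 1_{\mc E}\sum_{i=1}^3[Vh](y_i).
\]
We need $\Gamma(\Delta)$ to be a small fraction of $w\Delta$, up to sampling noise.
The difficulty is that $\Gamma$ gives weight to states a few jumps away from those observed, and such states might be much rarer under $w$.
For a stationary $w$, the identity $wM=w$ would settle the matter.
We use instead that the tips have a long ancestry: running $w$ backwards in time gives a measure that is nearly nonnegative (Lemma \ref{lem:backward}).
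A series identity turns this into a bound on the mass that can flow into any set of states (Lemma \ref{lem:inflow}).

\subsection{Concentration bounds}

We use the sub-Gaussian norm $\|U\|_\psi=\inf\{t>0:\Ef e^{U^2/t^2}\le2\}$ \citep[see][]{vershynin2018}.
By the Azuma--Hoeffding inequality, a sum of martingale differences bounded by $b_1,b_2,\dots$ has norm at most $C(\sum b_i^2)^{1/2}$.
The maximum of $N$ variables of norm at most $t$ has mean at most $Ct\sqrt{\log(2N)}$.
We write $U_+$ and $U_-$ for positive and negative parts.

\begin{lemma}
For $l=1,\dots,m$, let $U_l$ be a function of the tip states of the $l$-th triple, whose top vertex is $r_l$.
If $|U_l|\le b$ and $\Ef[U_l\mid X_{r_l}]\le0$, then $\|(m^{-1}\sum_lU_l)_+\|_\psi\le Cb/\sqrt m$.
Moreover, under the true matrix $Q$ and for any fixed matrix $\sigma$ with entries in $[-1,1]$,
\begin{equation}
\|\langle\sigma,\ol S(Q)\rangle\|_\psi\le\frac C{\sqrt{\mc J}},\qquad \Ef|\ol S(Q)|_2^2\le\frac{16}{\mc J}.
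\label{eqn:noise}
\end{equation}
\label{lem:martingale}
\end{lemma}

\begin{proof}
Order the triples by nondecreasing depth of $r_l$.
No earlier span contains a point below $r_l$, since it would then contain $r_l$ itself.
By the Markov property, the variables $U_l-\Ef[U_l\mid X_{r_l}]$ are therefore martingale differences when the spans are revealed in this order.
This proves the first claim.

For each triple, $|S(Q)|_2\le|S(Q)|_1\le e^{4\lambda g}/f\le4/f$.
By Lemma \ref{lem:unbiased}, the first claim applies to $\pm\langle\sigma,S(Q)\rangle$.
The last inequality follows from the orthogonality of martingale differences.
\end{proof}

\begin{lemma}
Under Assumption \ref{as:growth}, for every $h\in[0,1]^K$ and $x>0$,
\[
\big\|(we^{-xQ}h)_-\big\|_\psi\le Ce^{2(\lambda+\beta)x}\sqrt{A/m}.
\]
\label{lem:backward}
\end{lemma}

\begin{proof}
Put $\phi=e^{-xQ}h$, so that $|\phi|\le e^{2\lambda x}$.
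Reference tips at depth less than $x$ are pairwise within distance $2x$.
There are at most $\sqrt{Am}\,e^{\beta x}$ of them, so their contribution to $w\phi$ obeys the required bound.

For any other reference tip $v$, let $v'$ be the point at distance $x$ above it, and set $U_v=\phi(X_v)-h(X_{v'})$.
Then
\[
\phi(X_v)\ge U_v,\qquad \Ef[U_v\mid X_{v'}]=0,\qquad |U_v|\le2e^{2\lambda x}.
\]
For each $j\ge1$, group the reference tips with depth in $[jx,(j+1)x)$ by their ancestor at depth $(j-1)x$.
Each group has diameter at most $4x$.
Hence the squared sizes of all groups sum to at most $Ame^{4\beta x}$.

Given the history down to depth $(j-1)x$, the sums of $U_v$ over the groups of level $j$ are independent and centred.
They are determined by the history down to depth $(j+1)x$.
Thus the group sums for odd $j$, listed by increasing $j$, are martingale differences, and so are those for even $j$.
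It follows that $\|\sum_vU_v\|_\psi\le Ce^{2\lambda x}\sqrt{Am}\,e^{2\beta x}$.
Dividing by $m$ proves the lemma.
\end{proof}

\subsection{Upper bound on the inflow}

\begin{lemma}
Suppose that Assumption \ref{as:growth} holds and that $\tau>0$ satisfies $\lambda\tau e^{2\beta\tau}\le1/8$.
For every $h\in[0,1]^K$, there is a random variable $\xi\ge0$ with $\|\xi\|_\psi\le Ce^{2\beta\tau}\sqrt{A/m}$ such that
\[
w\,e^{\epsilon\lambda\tau M}h\le e^{2\epsilon}(wh+\xi)\qquad\forall\epsilon\ge0.
\]
\label{lem:inflow}
\end{lemma}

\begin{proof}
The classical series for the tree function \citep[see][]{corless1996} states that, for $\alpha>0$ and $|z|\le1/4$,
\begin{equation}
e^{\alpha z}=\sum_{l\ge0}c_l(\alpha)\,(ze^{-z})^l,\qquad c_l(\alpha)=\frac{\alpha(\alpha+l)^{l-1}}{l!}.
\label{eqn:lambert}
\end{equation}
The coefficients satisfy $c_0(\alpha)=1$ and
\[
\frac{c_{l+1}(1)}{c_l(1)}=\Big(1+\frac1{l+1}\Big)^l\le e,\qquad
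\frac{c_l(1+\epsilon)}{c_l(1)}=(1+\epsilon)\Big(1+\frac\epsilon{l+1}\Big)^{l-1}\le e^{2\epsilon}.
\]
Let $Z=\lambda\tau M$.
Since $\|Z\|e^{\|Z\|}<1/e$, the expansion of \eqref{eqn:lambert} in powers of $Z$ converges absolutely, so the identity holds with $z=Z$.
Take $\alpha=1+\epsilon$ and multiply by $e^{-Z}$ to get
\[
we^{\epsilon Z}h=\sum_{l\ge0}c_l(1+\epsilon)\gamma_l,\qquad \gamma_l=w\,e^{-(l+1)Z}Z^lh.
\]
The case $\epsilon=0$ reads $wh=\sum_lc_l(1)\gamma_l$.
With $\xi=\sum_lc_l(1)(\gamma_l)_-$, we obtain
\[
we^{\epsilon Z}h\le e^{2\epsilon}\sum_lc_l(1)(\gamma_l)_+=e^{2\epsilon}(wh+\xi).
\]

It remains to bound $\xi$.
We have
\[
\gamma_l=(\lambda\tau)^le^{-(l+1)\lambda\tau}\;w\,e^{-(l+1)\tau Q}M^lh,
\]
and $M^lh\in[0,1]^K$.
Lemma \ref{lem:backward} and the bound $c_l(1)\le e^l$ give
\[
\|\xi\|_\psi\le C\sqrt{A/m}\;e^{(\lambda+2\beta)\tau}\sum_{l\ge0}\big(e\lambda\tau e^{(\lambda+2\beta)\tau}\big)^l.
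\]
The ratio of this series is at most $e^{9/8}/8<1/2$.
\end{proof}

\begin{lemma}
Under the conditions of Theorem \ref{thm:affinity}, every fixed $h\in[0,2\lambda]^K$ satisfies
\[
\big\|\big(\Gamma(h)-wh/8\big)_+\big\|_\psi\le C/\sqrt{\mc J}.
\]
\label{lem:remainder}
\end{lemma}

\begin{proof}
First let $h\in[0,1]^K$.
Put $W=e^{\lambda g(I+M)}$, so that $V=e^{2\lambda g}W$ and $V-I\ge(W-I)+2\lambda gI$.
For $t\le g$, the off-diagonal entries of $e^{tQ}$ are at most those of $W-I$.
The event $\mc E$ requires a jump on a span of length at most $3g$.
Therefore, for any $\phi\ge0$ and $i=1,2,3$,
\begin{align*}
\Ef[\mb 1_{\mc E}\,\phi(y_i)\mid X_r=a]&\le[(W-I)\phi](a)+3\lambda g\,\phi(a)\\
&\le2[(V-I)\phi](a)\\
&\le4\,\Ef\big[[(V-I)\phi](y_3)\mid X_r=a\big].
\end{align*}
The last step uses $\Pf(y_3=a\mid X_r=a)\ge e^{-\lambda g}\ge1/2$.
Taking $\phi=Vh$ shows that
\[
U=4\cdot\mb 1_{\mc E}\sum_{i=1}^3[Vh](y_i)-48\,[(V^2-V)h](y_3)
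\]
has nonpositive conditional mean.
It is bounded by an absolute constant, because $\|V\|\le4$.
By Lemma \ref{lem:martingale}, its average $\ol U$ over the triples satisfies $\|\ol U_+\|_\psi\le C/\sqrt m$.
Moreover,
\[
\Gamma(h)\le48\,w(V^2-I)h+\ol U.
\]

Set $\tau=C_0g/8$ and $\epsilon=16/C_0$.
Condition \eqref{eqn:short} gives $\lambda\tau e^{2\beta\tau}\le1/8$, and $V^2=e^{6\lambda g}e^{\epsilon\lambda\tau M}$.
Lemma \ref{lem:inflow} now yields $wV^2h\le e^{38/C_0}(wh+\xi)$.
We choose $C_0$ so that $48(e^{38/C_0}-1)\le1/8$.
Then
\[
\big\|(\Gamma(h)-wh/8)_+\big\|_\psi\le C\|\xi\|_\psi+\|\ol U_+\|_\psi\le Ce^{2\beta\tau}\sqrt{A/m}.
\]
To finish, multiply by $2\lambda$ and use $\lambda e^{2\beta\tau}\le1/(8\tau)\le1/f$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:affinity}--\ref{thm:explicit}}

\begin{proof}[Proof of Theorem \ref{thm:affinity}]
Let $\sigma$ be the sign matrix of $Q-Q'$, and write $D=D(Q,Q')$.
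Define two functions of $\mb Y$:
\[
\Phi=\langle\sigma,\ol S(Q')\rangle,\qquad \zeta=|\langle\sigma,\ol S(Q)\rangle|+(\Gamma(\Delta)-D/8)_+.
\]
By \eqref{eqn:linear}, $\Phi\ge\frac78D-\zeta$, and hence $D^2\le3(\Phi^2+\zeta^2)$.

Apply \eqref{eqn:noise} under $(Q',\nu')$, and apply \eqref{eqn:noise} and Lemma \ref{lem:remainder} under $(Q,\nu)$.
For an absolute constant $c'>0$, these give
\[
\Ef_{Q',\nu'}e^{c'\mc J\Phi^2}\le2,\qquad \Ef_{Q,\nu}e^{c'\mc J\zeta^2}\le2.
\]
By the Cauchy--Schwarz inequality,
\[
\Ef_{Q,\nu}\left[\sqrt{\frac{P_{Q',\nu'}}{P_{Q,\nu}}}\,e^{c'\mc JD^2/6}\right]
\le\Big(\Ef_{Q',\nu'}e^{c'\mc J\Phi^2}\Big)^{1/2}\Big(\Ef_{Q,\nu}e^{c'\mc J\zeta^2}\Big)^{1/2}\le2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MLE}]
Brackets belong to $\mc Q_K(2\lambda)$.
We double $C_0$ once and for all, so that Theorem \ref{thm:affinity} applies to this class as well.
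Take a smallest set of brackets for $\mc M$.
Use Markov's inequality and a union bound over these brackets and the $K$ root states.
With probability at least $1-\delta$, every $Q^\circ$ in the set satisfies
\[
\tfrac12\big(\ell(Q^\circ)-\log P_{Q,\nu}(\mb Y)\big)+c\,\mc JD(Q,Q^\circ)^2\le\mc H(\mc M)+\log(2K/\delta).
\]
We have $\log P_{Q,\nu}(\mb Y)\le\ell(Q)$.
If $Q^\circ$ is a bracket of $Q'$, then
\[
\ell(Q')\le\ell(Q^\circ)+1,\qquad D(Q,Q')^2\le2D(Q,Q^\circ)^2+2\eta^2.
\]
Finally, $L\ge mf$ implies $\mc J\eta^2\le mf^2\lambda/L\le\lambda f\le1$.
This proves \eqref{eqn:surface}.
The bound for the MLE follows from $\ell(\hat Q)\ge\ell(Q)$.

For (b), apply (a) to every $\mc M_s$, $s\ge0$, with failure probability $2^{-s-1}\delta$.
By Lemma \ref{lem:bracket}, there is an absolute constant $C_1$ such that, with probability at least $1-\delta$,
\[
\ell(Q')-\ell(Q)\le-c\,\mc JD(Q,Q')^2+C_1s(Q')\Lambda+C\log(K/\delta)\qquad\forall Q'\in\mc Q_K(\lambda).
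\]
At $Q'=\hat Q$, the left side is at least $C_1(s(\hat Q)-s(Q))\Lambda$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Condition on the root state, and define
\[
\Xi=\max_{h\in[0,2\lambda]^K}\big(\Gamma(h)-wh/8\big).
\]
At most $s+1$ states can be reached from the root state under $Q$.
The expression being maximized is linear in $h$ and involves only those states.
So $\Xi$ is a maximum over at most $2^{s+1}$ fixed vectors, and Lemma \ref{lem:remainder} gives $\Ef\,\Xi\le C\sqrt{s/\mc J}$.

Consider one iteration started from $Q'$.
Let $F$ be the matrix after step 1, and put $F^*=\mathrm{diag}(w)Q$.
Taking positive parts does not increase the off-diagonal errors.
Hence, by \eqref{eqn:linear}, the sum of $|F_{ab}-F^*_{ab}|$ over any set of at most $2s$ off-diagonal pairs is at most
\[
\varepsilon=\sqrt{2s}\,|\ol S(Q)|_2+\tfrac18D(Q,Q')+\Xi.
\]

Let $\mc R$ be the set kept in step 2, and let $\mc R^*$ be a set of $s$ pairs containing the routes of $Q$.
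The error on $\mc R$ is at most $\varepsilon$.
Since $\mc R$ carries the largest entries of $F$, and $F^*$ vanishes on $\mc R\setminus\mc R^*$, the error outside $\mc R$ after step 2 is
\[
\sum_{\mc R^*\setminus\mc R}F^*_{ab}\le\sum_{\mc R^*\setminus\mc R}|F_{ab}-F^*_{ab}|+\sum_{\mc R\setminus\mc R^*}F_{ab}\le\varepsilon.
\]
The off-diagonal entries in row $a$ of $F^*$ sum to at most $\lambda w_a$.
Step 3 therefore changes each row by at most its current error, so it at most doubles the total error.
The new iterate $Q''$ lies in $\mc Q_K(\lambda)$ and satisfies
\[
D(Q,Q'')\le4\varepsilon=\tfrac12D(Q,Q')+4\sqrt{2s}\,|\ol S(Q)|_2+4\Xi.
\]
The initial error is at most $\lambda$.
Thus $D(Q,\tilde Q)\le\lambda/m+8\sqrt{2s}\,|\ol S(Q)|_2+8\Xi$.
Take expectations, using \eqref{eqn:noise} and $\lambda/m\le\mc J^{-1/2}$.
\end{proof}

\subsection{The role of the conditions}
\label{sec:necessary}

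Some restriction on $\lambda g$ is necessary.
Let $Q$ and $Q'$ be the clockwise and anticlockwise walks with rate $\lambda$ on a cycle of three states.
Then $e^{tQ}=e^{tQ'}$ for $t=2\pi/(\sqrt3\lambda)$, an aliasing effect that goes back to \citet{speakman1967}.
On a tree whose edges all have this length, the two matrices give the same law to $\mb Y$, although $D(Q,Q')=2\lambda$.

Assumption \ref{as:growth} is also needed, even when the triples are short, independent and identically distributed.

\begin{prop}
Fix $\lambda,t>0$.
Join $m$ three-tip binary clades directly to a common root, give every edge length $t$, and put $n=3m$.
For large $n$, there are $K=O(\log n/\log\log n)$, a root state and two matrices in $\mc Q_K(\lambda)$ with the following property.
For every estimator $\hat Q$, one of the two matrices $Q$ satisfies
\[
\Pf_Q\Big(D(Q,\hat Q)\ge n^{-C_{\lambda,t}/\log\log n}\Big)\ge\tfrac12-o(1).
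\]
\label{prop:star}
\end{prop}

The proof is in Appendix \ref{sec:proofs}.
On this tree, no polynomial rate holds uniformly in $K$.
On a binary tree with the same edge lengths and sufficiently small $\lambda t$, Theorem \ref{thm:bounded} below gives the rate $\sqrt{s/n}$.

\section{Applications}
\label{sec:app}

\begin{thm}[Trees with bounded edges]
For $0<\ul e\le\ol e$, there is $\lambda_0>0$ with the following property.
On every binary tree with $n\ge4$ tips and edge lengths in $[\ul e,\ol e]$, one can choose $m\ge n/16$ triples such that Theorems \ref{thm:affinity}--\ref{thm:explicit} hold for all $\lambda\le\lambda_0$, with $\mc J\ge n\ul e^2/16$.
\label{thm:bounded}
\end{thm}

\begin{proof}
Take a lowest vertex with at least three remaining tips below it.
It has at most four.
Form a triple from three of them, discard the whole clade, and repeat.
This produces at least $(n-2)/4\ge n/8$ triples with disjoint spans.
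The tree has total length at most $2n\ol e$, so at most $n/16$ of these spans are longer than $32\ol e$.
The other triples satisfy Assumption \ref{as:triples} with $f=\ul e$ and $g=32\ol e$.

At most $2^j$ vertices are within $j$ edges of a given tip.
Hence Assumption \ref{as:growth} holds with $A=1$ and $\beta=(\log2)/\ul e$.
Choose $\lambda_0$ to satisfy \eqref{eqn:short}.
\end{proof}

The random trees considered next have triples at every small scale, so $\lambda$ need not be small.
For these trees we also use the frequencies $\ol w$ among \emph{all} tips, and we write $\ol D$ for the loss with $\ol w$ in place of $w$.
The trait starts at the origin of the founding lineage, in a state independent of the tree.
Probabilities now refer to both the tree and the trait.

In a coalescent point process (CPP) of height $T$, the tips are numbered $1,\dots,n$, and the node ages $H_1,\dots,H_{n-1}$ are independent copies of a continuous variable $H\in(0,T)$.
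Tips $i<j$ have their most recent common ancestor at age $\max\{H_i,\dots,H_{j-1}\}$ \citep{lambert2013}.
Given $g>0$, call $i\le n-3$ \emph{marked} if
\[
2g/3<H_i\le g,\qquad g/3\le H_{i+1}\le2g/3,\qquad H_{i+2}>g.
\]
Let $q$ be the probability of this event.
For each marked $i$, we use the triple $(i+1,i+2,i)$.
If no index is marked, we put $\tilde Q=0$.

\begin{lemma}
Let $n\ge12$, $q>0$ and $\beta>0$, and suppose that
\begin{equation}
\Pf(H>x)\ge\tfrac12e^{-\beta x}\qquad\text{for }0\le x\le(\log n)/\beta.
\label{eqn:tail}
\end{equation}
There is an event $\mc G$, determined by the tree, with $\Pf(\mc G^c)\le C/(qn)$ and the following properties.
\begin{enumerate}[(a)]
\item On $\mc G$, Assumptions \ref{as:triples} and \ref{as:growth} hold with these $g,\beta$, with $f=g/3$, and with a random $A$ such that $\Ef[\mb 1_{\mc G}/\mc J]\le C/(q^2g^2n)$.
\item On $\mc G$, we have $\ol wh\le2wh+\chi(h)$ for all $h\ge0$.
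Here $\chi$ is a random linear functional that involves only states present at the tips, and $\|\chi(h)\|_\psi\le C/(q\sqrt n)$ for every fixed $h\in[0,1]^K$.
\end{enumerate}
\label{lem:CPP}
\end{lemma}

The proof is in Appendix \ref{sec:proofs}.
A Yule tree with $n$ tips and birth rate $\kappa$ spends independent exponential times of rate $j\kappa$ with $j$ lineages, for $j=1,\dots,n$.

\begin{thm}[Yule process]
Fix $\kappa,\lambda>0$, and let $\tree$ be a Yule tree with $n\ge2$ tips.
The following hold with constants depending only on $\kappa,\lambda$ and, where indicated, on $\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item For every $K$, every $1\le s\le K(K-1)$, every $Q\in\mc M_s$ and every root law,
\[
\Ef\,\ol D(Q,\tilde Q)\le C\min\{1,\sqrt{s/n}\}.
\]
\item In the same setting, the MLE over $\mc M_s$ and the penalized MLE (with $L=n^2/\kappa$) satisfy, with probability at least $1-\delta$,
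\[
\ol D(Q,\hat Q)\le C_\delta\sqrt{\frac{s\log(Kn)}n}.
\]
If $Q$ belongs to a log-linear model, the MLE over that model satisfies, with probability at least $1-\delta$,
\[
\ol D(Q,\hat Q)\le C_\delta\sqrt{\frac{p\log(pRn)+\log K}n}.
\]
\item Let $K\ge4$ and $5\le s\le K(K-1)$, and fix the root state.
Every estimator $\hat Q$, even one that observes the state at every point of the tree, satisfies
\[
\sup_{Q\in\mc M_s}\Ef\,\ol D(Q,\hat Q)\ge c\min\{1,\sqrt{s/n}\}.
\]
\end{enumerate}
\label{thm:Yule}
\end{thm}

\begin{proof}
\emph{Upper bounds.}
Since $\ol D\le2\lambda$ on $\mc Q_K(\lambda)$, we may assume that $n$ is large.
The node ages and the height $T$ are distributed as the order statistics of $n$ independent exponential variables of rate $\kappa$.
Given $T$, and with daughters ordered at random, the tree is a CPP whose node ages are exponential variables conditioned to be less than $T$ \citep{gernhard2008,lambert2013}.
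Outside an event of probability at most $e^{-\sqrt n/2}+ne^{-n}$,
\[
\log(2\sqrt n)\le\kappa T\le n.
\]
Condition on such a $T$.
The total length is at most $L=n^2/\kappa$.
Since $\Pf(H>x)\ge e^{-\kappa x}-1/(2\sqrt n)$, condition \eqref{eqn:tail} holds with $\beta=2\kappa$.
Choose $g=g(\kappa,\lambda)$ to satisfy \eqref{eqn:short}.
Then $q$ is bounded below by a positive constant.

Let $Q\in\mc M_s$.
As in the proof of Theorem \ref{thm:explicit}, at most $s+1$ states can be reached from a given root state.
Therefore $\chi^*=\max_{h\in[0,2\lambda]^K}\chi(h)$ has mean at most $C\lambda\sqrt s/(q\sqrt n)$.
On $\mc G$,
\[
\ol D(Q,Q')\le2D(Q,Q')+\chi^*\qquad\forall Q'\in\mc Q_K(\lambda).
\]
Apply Theorem \ref{thm:explicit} conditionally on the tree.
By Lemma \ref{lem:CPP} and $\lambda\le1/g$,
\[
\Ef\,\ol D(Q,\tilde Q)\le C\sqrt{s\,\Ef[\mb 1_{\mc G}/\mc J]}+\Ef\chi^*+2\lambda\Pf(\mc G^c)\le\frac C{qg}\sqrt{\frac sn}.
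\]
This proves (a).
The sparse cases of (b) follow in the same way from Theorem \ref{thm:MLE} and Lemma \ref{lem:bracket}, with Markov's inequality applied to $\mb 1_{\mc G}/\mc J$ and to $\chi^*$.

For the log-linear model, take a smallest set of brackets, which is not random.
For a bracket $Q^\circ$, let $\Delta^\circ\in[0,3\lambda]^K$ be its vector of row errors relative to $Q$.
If $Q^\circ$ is a bracket of $\hat Q$, then on $\mc G$,
\[
\ol D(Q,\hat Q)\le2D(Q,\hat Q)+3\eta+|\chi(\Delta^\circ)|.
\]
The maximum of the last term over the brackets has mean at most $C\lambda\sqrt{1+\mc H}/(q\sqrt n)$.
Theorem \ref{thm:MLE}, Lemma \ref{lem:bracket} and Markov's inequality complete the proof of (b).
In all these bounds, $q$ and $g$ enter the error through a factor of at most $C/(qg)$.

\emph{Lower bound.}
We use Assouad's method \citep[see][]{tsybakov2009}, taking care of the random weights.
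Let $k=\lfloor\min\{(K-1)/3,\sqrt{s/5}\}\rfloor$, so that $k\ge1$ and $k\ge c\sqrt s$.
Use three layers of states: a hub, which is the root state; sources $a=1,\dots,k$; and sinks $(l,\pm)$ for $l=1,\dots,k$.
Any other states are absorbing and are never visited.
For $\theta\in\{-1,1\}^{k\times k}$ and $0<\epsilon\le1$, the rates are
\[
\text{hub}\to a:\ \frac\lambda k,\qquad a\to(l,\pm):\ \frac{\lambda(1\pm\epsilon\theta_{al})}{2k},\qquad (l,\pm)\to\text{hub}:\ \lambda.
\]
There are at most $2k^2+3k\le s$ routes.
Draw $\theta$ uniformly.

Let $\mc A$ consist of the tree and the trait history with the signs of the sinks erased.
Its law does not depend on $\theta$.
It determines the source frequencies $\ol w_a$ and the number $N_{al}$ of jumps from $a$ to $(l,\pm)$.
Given $\mc A$, the only information about $\theta_{al}$ is $N_{al}$ independent signs with mean $\epsilon\theta_{al}$.
One sign has Hellinger affinity $\sqrt{1-\epsilon^2}$ between the two hypotheses, so their total variation distance is at most $\epsilon\sqrt{N_{al}}$.
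The two possible rates from $a$ to $(l,+)$ differ by $\lambda\epsilon/k$.
Hence
\[
\Ef\,\ol D\ge\frac{\lambda\epsilon}{2k}\sum_{a,l}\Ef\Big[\ol w_a\big(1-\epsilon\sqrt{N_{al}}\big)_+\Big].
\]

Let $\pi_a\le\ol w_a$ be the fraction of tips that are in source $a$ and whose last jump occurred on their own pendant edge.
Put $\pi=\sum_a\pi_a$ and $N=\sum_{a,l}N_{al}$.
Condition on the tree and the history of the layers.
The labels $a$ and $l$ chosen at the jumps are then independent and uniform.
The entries into a source that are counted by $\pi_a$ are followed by no further jump.
So $\pi_a$ and $N_{al}$ are conditionally independent, with means $\pi/k$ and $N/k^2$.
By Jensen's inequality and $\pi\le1$,
\[
\Ef\,\ol D\ge\frac{\lambda\epsilon}2\Big(\Ef\pi-\frac\epsilon k\sqrt{\Ef N}\Big).
\]

The tree has expected length $n/\kappa$, so $\Ef N\le\lambda n/\kappa$.
The layers cycle at rate $\lambda$.
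From any starting layer, one of the jump counts $1,2,3$ on a pendant edge ends in the source layer.
For each marked $i$, tip $i+1$ has pendant length in $[g/3,2g/3]$, and the expected number of marked indices is at least $cn$ for large $n$.
Also, $\Ef\pi$ is positive for every $n$ and does not depend on $k$ or $\epsilon$.
Thus $\Ef\pi\ge c_1(\kappa,\lambda)>0$ for all $n$.
Taking
\[
\epsilon=\min\Big\{1,\ \frac{c_1k}{2\sqrt{\lambda n/\kappa}}\Big\}
\]
proves (c).
\end{proof}

\begin{thm}[Coalescent point process]
Fix $\lambda>0$, and take $L=nT$.
\begin{enumerate}[(a)]
\item Let $\tree$ be the reconstructed tree of a birth--death process with birth rate $\kappa$, death rate $\kappa'<\kappa$ and sampling probability $\rho>0$ at the present.
Condition on $n$ sampled tips and on a height $T\in[\alpha\log n,n]$, where $\alpha>0$ is fixed.
Then parts (a) and (b) of Theorem \ref{thm:Yule} hold, with constants also depending on $\kappa',\rho,\alpha$.
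\item Let $\tree$ be a CPP with a fixed height and a fixed node-age density that is bounded away from zero on some interval $(0,x_0)$.
Then the same upper bounds hold after multiplication by $(\log n)^3$, with constants depending on $\lambda$, $\delta$, the height and the density.
\end{enumerate}
\label{thm:CPP}
\end{thm}

\begin{proof}
By the preceding proof, it suffices to verify \eqref{eqn:short} and \eqref{eqn:tail} for large $n$, and to bound $q$ and $g$ from below.

For (a), put $\gamma=\kappa-\kappa'$ and $F(x)=1+\rho\kappa(e^{\gamma x}-1)/\gamma$.
The tree is a CPP whose node ages have the law with tail $1/F$, conditioned to be less than $T$ \citep{lambert2013}.
We have $\rho e^{\gamma x}\le F(x)\le e^{\kappa x}$, so $\Pf(H>x)\ge e^{-\kappa x}-n^{-\alpha\gamma}/\rho$.
Thus \eqref{eqn:tail} holds with $\beta=\max\{\kappa,2\kappa/(\alpha\gamma)\}$.
A small constant $g$ satisfies \eqref{eqn:short}, and then $q$ is bounded below.

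For (b), choose $x_1>0$ with $\Pf(H>x_1)\ge1/2$, and put $\beta=(\log n)/x_1$.
Then \eqref{eqn:tail} holds.
Condition \eqref{eqn:short} holds with $g=c/\log n$ for a small constant $c$.
The density assumption gives $q\ge c'g^2$, so $1/(qg)=O((\log n)^3)$.
\end{proof}

\section{Practical implication}

On Yule trees with a fixed birth rate and bounded exit rates, a network with $s$ routes can be estimated with vanishing worst-case error exactly when $n/s\to\infty$.
For an unrestricted matrix on $K\ge4$ states, the condition is $n/K^2\to\infty$.
For log-linear models of the kind used by \citet{lemey2014}, it suffices that $n$ be large compared with $p\log(pRn)+\log K$.
In that case the number of locations may exceed the number of tips.

The loss also controls the recovery of the network, including the directions of its routes.
Suppose that every route carries a flow $\ol w_aQ_{ab}$ of at least $\gamma/s$, for a fixed $\gamma>0$.
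Report the pairs whose estimated flow exceeds $\gamma/(2s)$.
Each false or missed route contributes at least $\gamma/(2s)$ to $\ol D$.
There are therefore at most $2s\ol D/\gamma$ mistakes.
For $\tilde Q$, this is a vanishing fraction of $s$, in probability, when $n/s\to\infty$.

Finally, computing $\tilde Q$ requires only the short triples and their lengths $t_1,t_2$.
The deep part of the true tree enters the guarantee through Assumption \ref{as:growth}, but the estimator does not need to know it.

\section{Discussion}

We have shown that, on a Yule tree, the tips alone give the same minimax order for estimating flows as the full history of the trait.
This holds uniformly in the number of states, provided the exit rates are bounded.
The ancestry of the sample takes the place of stationarity: it prevents any set of states from receiving a flow that is large relative to its own frequency, up to sampling error.
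Proposition \ref{prop:star} shows that the conclusion can fail without such ancestry.

Several restrictions remain.
The constants are large, because the proof uses only very short triples, so the results identify orders of magnitude and do not give usable sample sizes.
On trees with bounded edges we need small exit rates, and the loss is weighted by the reference tips.
Section \ref{sec:necessary} shows that some bound on the rates is necessary there, but we have not found the best one.
We do not know whether the logarithmic factors for the MLE, or for CPP trees of fixed height, can be removed.
Lastly, our model assumes that the trait affects neither branching nor sampling.
Location-dependent sampling, an important source of bias in phylogeography, is not covered.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:linear}}

Put $G=Q-Q'$, $\omega=e^{2\lambda g}\le2$ and $W=e^{\lambda g(I+M)}$, so that $V=\omega W$.
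We have $|G|\mb 1\le2\Delta$ and $|Q|\le\lambda(I+M)$.
For $0\le x\le g$, the power series give
\[
|e^{-xQ}|\le W,\quad |e^{-xQ}-I|\le W-I,\quad \|e^{-xQ'}\|\le\omega,\quad \|e^{-xQ'}-I\|\le\omega-1.
\]
Let $B_i=e^{-t_iQ}$ and $B_i'=e^{-t_iQ'}$.
Differentiating $e^{-(t_i-x)Q}e^{-xQ'}$ in $x$ yields
\[
B_i'-B_i=\int_0^{t_i}e^{-(t_i-x)Q}\,G\,e^{-xQ'}\,dx.
\]
The integrand minus $G$ equals $(e^{-(t_i-x)Q}-I)Ge^{-xQ'}+G(e^{-xQ'}-I)$.
Since $\omega(W-I)+(\omega-1)I=V-I$, we obtain
\begin{equation}
|B_i'-B_i|\mb 1\le2t_iV\Delta,\qquad |B_i'-B_i-t_iG|\mb 1\le2t_i(V-I)\Delta.
\label{eqn:duhamel}
\end{equation}

Only row $a=y_3$ of $S(Q')-S(Q)$ can be nonzero.
Its entry in column $b\ne a$ is
\begin{equation}
\frac1{t_2}[B_1']_{y_1a}\,[B_2'-B_2]_{y_2b}+\frac1{t_2}[B_1'-B_1]_{y_1a}\,[B_2]_{y_2b}.
\label{eqn:twoterms}
\end{equation}
By \eqref{eqn:duhamel} and $t_1\le t_2$, the absolute values of these entries sum to at most $2\omega[V\Delta](y_2)+2\omega[V\Delta](y_1)$.
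Subtracting row $a$ of $G$ adds at most $\Delta(y_3)\le[V\Delta](y_3)$.
This proves the lemma on $\mc E$.

Now suppose that $y_1=y_2=y_3=a$.
Summed over $b\ne a$, the absolute difference between the first term of \eqref{eqn:twoterms} and $G_{ab}$ is at most
\[
(\omega-1)\Delta(a)+2\omega[(V-I)\Delta](a).
\]
The second term contributes at most $2(\omega-1)[V\Delta](a)$, because $\sum_{b\ne a}|[B_2]_{ab}|\le\omega-1$.
We have $(\omega-1)I\le V-I$, and consequently $(\omega-1)V\le\omega(V-I)$.
The total is therefore at most $(1+4\omega)[(V-I)\Delta](a)\le9[(V-I)\Delta](a)$.

\subsection{Proof of Lemma \ref{lem:bracket}}

If $Q^\circ$ is a bracket of $Q'$, then $0\le Q'+\lambda I\le Q^\circ+(\lambda+\eta)I$.
Exponentiating gives $e^{tQ'}\le e^{\eta t}e^{tQ^\circ}$.
Multiplying over edges and summing over internal states gives $P_{Q',\nu}\le e^{\eta L}P_{Q^\circ,\nu}$, which proves the first claim.

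For (a), round each positive rate up to a multiple of $\eta/s$.
This produces a bracket, and there are at most $K^{2s}(2+\lambda s/\eta)^s$ possible results.
Now use $\lambda/\eta\le1+\lambda L$ and the fact that we may assume $s\le K^2$.

For (b), let $\epsilon=\eta/(4\lambda)\le1/4$.
Cover $[-R,R]^p$ by at most $(1+2Rp/\epsilon)^p$ cubes of side $\epsilon/p$.
In each cube that contains a parameter of the model, choose one such parameter $\theta^\circ$, and set $Q^\circ=e^\epsilon Q(\theta^\circ)$.
Every matrix $Q'$ of the model with parameter in that cube satisfies $Q'_{ab}\le Q^\circ_{ab}\le e^{2\epsilon}Q'_{ab}$ for $a\ne b$.
Since $(e^{2\epsilon}-1)\lambda\le\eta$, the matrix $Q^\circ$ is a bracket of $Q'$.

\subsection{Proof of Proposition \ref{prop:star}}

Here constants may depend on $\lambda$ and $t$.
Put
\[
J=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\qquad \alpha=\frac\lambda2,\qquad z=2+\frac{2\pi\mathrm i}{\alpha t},\qquad v_j=\frac{\alpha\,\mathrm{Re}(z^j)}{|z|^J}\quad(j\ge0).
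\]
The states are $0,\dots,J,+,-$, and the root state is $0$.
The states $J,+,-$ are absorbing.
For $\theta\in\{-1,1\}$, the matrix $Q^\theta$ sends each $j<J$ to $j+1$ at rate $\alpha$ and to $\pm$ at rate $(\alpha\pm\theta v_j)/2$.
These rates are nonnegative and sum to $\lambda$.

The matrix $e^{tQ^\theta}$ depends on $\theta$ only through the differences
\[
[e^{tQ^\theta}]_{j+}-[e^{tQ^\theta}]_{j-}=\theta\int_0^te^{-2\alpha x}\sum_{l<J-j}\frac{(\alpha x)^l}{l!}\,v_{j+l}\,dx,\qquad j<J.
\]
If the sum ran over all $l\ge0$, the integral would vanish, because $\int_0^te^{\alpha(z-2)x}dx=0$.
Bounding the omitted terms, we find that the $j$-th rows of $e^{tQ^1}$ and $e^{tQ^{-1}}$ are at total variation distance at most
\[
\alpha t\,e^{\alpha t|z|}\,\frac{(\alpha t)^{J-j}}{(J-j)!}.
\]

Every internal vertex has depth at most $2t$, so it is in state $j<J$ with probability at most $(2\alpha t)^j/j!$.
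Couple the states at the vertices under the two models, edge by edge from the root.
As there are $5m$ edges, the coupling fails with probability at most
\[
Cm\sum_{j<J}\frac{(2\alpha t)^j(\alpha t)^{J-j}}{j!\,(J-j)!}\le Cm\frac{(3\alpha t)^J}{J!}\longrightarrow0.
\]

On the other hand, $D(Q^1,Q^{-1})\ge2w_0\alpha|z|^{-J}$.
The reference tips are independent, so $w_0\to e^{-2\lambda t}$ in probability under both models.
By the triangle inequality, every estimate is at distance at least $w_0\alpha|z|^{-J}$ from one of the two matrices.
Since the two laws of $\mb Y$ are at total variation distance $o(1)$, the claim follows.

\subsection{Proof of Lemma \ref{lem:CPP}}

Let $\iota_i$ be the indicator that $i$ is marked, with $\iota_i=0$ for $i>n-3$.
Then $m=\sum_i\iota_i$ has mean $q(n-3)$ and variance at most $5qn$.
By Chebyshev's inequality, $\mc G=\{qn/2\le m\le2qn\}$ has the stated probability.

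Marked indices differ by at least three.
The condition $H_{i+2}>g$ separates the triple at $i$ from all later tips up to age $g$.
Hence the spans are disjoint, and Assumption \ref{as:triples} holds with $f=g/3$.

Let $N(x)$ be the number of ordered pairs of tips within distance $x$.
Tips $i$ and $i+j$ are within distance $2x$ with probability $\Pf(H\le x)^j$.
For $x\le(\log n)/\beta$, condition \eqref{eqn:tail} therefore gives
\[
\Ef N(2x)\le\frac{2n}{\Pf(H>x)}\le4ne^{\beta x}.
\]
For larger $x$, the bound $4ne^{\beta x}$ holds because $N(2x)\le n^2$.
Thus $B=\sup_{x\ge0}N(x)e^{-\beta x}/n$ satisfies
\[
\Ef B\le\frac1n\sum_{j\ge0}e^{-j}\,\Ef N\Big(\frac{j+1}\beta\Big)\le4\sum_{j\ge0}e^{(1-j)/2}\le17.
\]
Assumption \ref{as:growth} holds with $A=Bn/m$.
On $\mc G$, this gives $1/\mc J\le36B/(q^2g^2n)$, which proves (a).

For (b), define
\[
\chi(h)=\frac1{qn}\sum_{i=1}^n(q-\iota_i)\,h(Y_i).
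\]
On $\mc G$ and for $h\ge0$, we have $\ol wh=\frac m{qn}\,wh+\chi(h)\le2wh+\chi(h)$.

Given the tree, the law of $(Y_1,\dots,Y_i)$ depends only on $H_1,\dots,H_{i-1}$.
So, for $i\le n-3$, the indicator $\iota_i$ is independent of
\[
\mc F_i=\sigma(H_1,\dots,H_{i-1},Y_1,\dots,Y_i).
\]
The term $(q-\iota_i)h(Y_i)$ is thus centred given $\mc F_i$, and it is measurable with respect to $\mc F_{i+3}$.
For $h\in[0,1]^K$, the terms with $i\le n-3$ in each residue class modulo $3$ are martingale differences bounded by $1$.
The last three terms contribute at most $3/n$ to $\chi(h)$.
Hence $\|\chi(h)\|_\psi\le C/(q\sqrt n)$.

\begin{thebibliography}{99}

\bibitem[An\'e et~al.(2017)]{ane2017}
An\'e, C., L.~S.~T. Ho, and S.~Roch (2017).
Phase transition on the convergence rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree.
\emph{Journal of Mathematical Biology} 74, 355--385.

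\bibitem[Barron and Cover(1991)]{barron1991}
Barron, A.~R. and T.~M. Cover (1991).
Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory} 37, 1034--1054.

\bibitem[Blumensath and Davies(2009)]{blumensath2009}
Blumensath, T. and M.~E. Davies (2009).
Iterative hard thresholding for compressed sensing.
\emph{Applied and Computational Harmonic Analysis} 27, 265--274.

\bibitem[Chang(1996)]{chang1996}
Chang, J.~T. (1996).
Full reconstruction of Markov models on evolutionary trees: identifiability and consistency.
\emph{Mathematical Biosciences} 137, 51--73.

\bibitem[Corless et~al.(1996)]{corless1996}
Corless, R.~M., G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth (1996).
On the Lambert $W$ function.
\emph{Advances in Computational Mathematics} 5, 329--359.

\bibitem[Gao et~al.(2023)]{gao2023}
Gao, J., M.~R. May, B.~Rannala, and B.~R. Moore (2023).
Model misspecification misleads inference of the spatial dynamics of disease outbreaks.
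\emph{Proceedings of the National Academy of Sciences} 120, e2213913120.

\bibitem[Gascuel and Steel(2020)]{gascuel2020}
Gascuel, O. and M.~Steel (2020).
A Darwinian uncertainty principle.
\emph{Systematic Biology} 69, 521--529.

\bibitem[Gernhard(2008)]{gernhard2008}
Gernhard, T. (2008).
The conditioned reconstructed process.
\emph{Journal of Theoretical Biology} 253, 769--778.

\bibitem[Ho et~al.(2019)]{ho2019}
Ho, L.~S.~T., V.~Dinh, F.~A. Matsen~IV, and M.~A. Suchard (2019).
On the convergence of the maximum likelihood estimator for the transition rate under a 2-state symmetric model.
arXiv:1903.03919.

\bibitem[Lambert and Stadler(2013)]{lambert2013}
Lambert, A. and T.~Stadler (2013).
Birth--death models and coalescent point processes: the shape and probability of reconstructed phylogenies.
\emph{Theoretical Population Biology} 90, 113--128.

\bibitem[Lemey et~al.(2009)]{lemey2009}
Lemey, P., A.~Rambaut, A.~J. Drummond, and M.~A. Suchard (2009).
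Bayesian phylogeography finds its roots.
\emph{PLoS Computational Biology} 5, e1000520.

\bibitem[Lemey et~al.(2014)]{lemey2014}
Lemey, P., A.~Rambaut, T.~Bedford, et~al. (2014).
Unifying viral genetics and human transportation data to predict the global transmission dynamics of human influenza H3N2.
\emph{PLoS Pathogens} 10, e1003932.

\bibitem[Mossel and Peres(2003)]{mossel2003}
Mossel, E. and Y.~Peres (2003).
Information flow on trees.
\emph{Annals of Applied Probability} 13, 817--844.

\bibitem[Mossel and Roch(2006)]{mossel2006}
Mossel, E. and S.~Roch (2006).
Learning nonsingular phylogenies and hidden Markov models.
\emph{Annals of Applied Probability} 16, 583--614.

\bibitem[Mossel and Roch(2013)]{mossel2013}
Mossel, E. and S.~Roch (2013).
Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies.
\emph{Journal of Mathematical Biology} 67, 767--797.

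\bibitem[Pagel(1994)]{pagel1994}
Pagel, M. (1994).
Detecting correlated evolution on phylogenies: a general method for the comparative analysis of discrete characters.
\emph{Proceedings of the Royal Society B} 255, 37--45.

\bibitem[Popovic and Rivas(2016)]{popovic2016}
Popovic, L. and M.~Rivas (2016).
Topology and inference for Yule trees with multiple states.
\emph{Journal of Mathematical Biology} 73, 1251--1291.

\bibitem[Speakman(1967)]{speakman1967}
Speakman, J.~M.~O. (1967).
Two Markov chains with a common skeleton.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 7, 224.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009).
\emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018).
\emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Weibel(2024)]{weibel2024}
Weibel, J. (2024).
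Asymptotic properties of the maximum likelihood estimator for hidden Markov models indexed by binary trees.
arXiv:2409.06295.

\bibitem[Wong and Shen(1995)]{wong1995}
Wong, W.~H. and X.~Shen (1995).
Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
\emph{Annals of Statistics} 23, 339--362.

\end{thebibliography}

\paragraph{Attribution.}
The passage from Theorem \ref{thm:affinity} to Theorem \ref{thm:MLE}, through brackets and a complexity penalty, follows the standard arguments of \citet{barron1991} and \citet{wong1995}.

\end{document}
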